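# A Critical Step-Size Exponent for Langevin-Based Sampling without Dissipativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Last-iterate guarantees for noisy and biased Langevin schemes usually rest on dissipativity, a condition on the direction of the gradient at infinity. We determine what survives when only the growth of the potential is known. For a gradient-Lipschitz potential of order $|x|^q$ on $\mathbb R^d$, $d\ge2$, step sizes $\gamma_k\propto k^{-a}$ and bias of order $\sqrt{\gamma_k}$, the critical exponent is $2(d-q)/(4d-3q)$. Above it, every scheme whose noise has bounded moments converges in every Wasserstein distance. Below it, there is a smooth potential on which a scheme of this class escapes to infinity with positive probability. For targets with Gaussian tails, the exponent equals $0,\frac13,\frac25,\dots$ in dimensions $2,3,4,\dots$. We also find the exponent for larger biases.

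## 1 Introduction

A standard way to sample from $\pi\propto e^{-f}$ is to simulate the Langevin diffusion
$$dL_t=-\nabla f(L_t)\,dt+\sqrt2\,dB_t \tag{LD}$$
with decreasing step sizes $\gamma_k$. Karimi, Hsieh and Krause [1] treat many such algorithms at once, as Euler schemes with martingale noise and a bias of order $\sqrt{\gamma_k}$. Under step-size conditions that include $\sum\gamma_k^2<\infty$, they deduce last-iterate convergence in $W_{2-\epsilon}$ from *stability*, meaning $\sup_k\mathbb E|x_k|^2<\infty$.

They then prove stability, for any $\gamma_k\to0$, from *(weak) dissipativity*: $\langle x,\nabla f(x)\rangle\ge c|x|^q-C$ with $1<q\le2$. This leaves two questions.

- Dissipativity forces $f$ to grow at least like $|x|^q$, but it also forbids distant modes and winding valleys. Is the growth alone enough?
- The bias order $\sqrt{\gamma_k}$ and the square-summability of the steps are sufficient conditions. How far can they be relaxed when only growth is assumed?

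**§ Contributions and Approaches.** One result answers both questions.

> (⋆) Growth can replace dissipativity above an explicit step-size exponent, which depends on the dimension, and cannot replace it below that exponent.

**Theorem (Informal).** *Let $d\ge2$, $0<q\le2$ and $0<\nu\le\frac12$. Consider gradient-Lipschitz potentials of order $|x|^q$, steps $\gamma_k\propto k^{-a}$ and bias of order $\gamma_k^\nu$. Set*
$$a_*=\frac{d-q}{d-q+\nu(2d-q)}. \tag{1}$$
*If $a>a_*$, the last iterate always converges to $\pi$ in every $W_p$. If $a<a_*$, it can escape to infinity.*

The proof has three ingredients.

1. We show that a drift error of size $\varepsilon$ in a ball of radius $R$ inflates occupation times by at most $\exp(C\varepsilon R^d\log R)$, however slowly the diffusion mixes.
2. We convert this time-averaged estimate into a last-iterate estimate.
3. We build a potential with a nearly flat valley whose length inside that ball is almost $R^d$. A vanishing bias carries the iterates up the valley.

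**§ Related work.** Decreasing-step schemes are analyzed under drift or contraction conditions in [2, 3, 4]. Balasubramanian et al. [5] need only smoothness, and prove weak convergence of the averaged law for exact gradients and square-summable steps. The classical examples of transient Euler schemes use superlinear gradients or overly large steps [6]. Our examples have bounded Hessians and vanishing steps.

The valley adapts Whitney's function that is nonconstant on an arc of critical points [7]. Tadić and Doucet [8] use the quantitative Morse–Sard theorem to control biased stochastic gradient descent along bounded trajectories. Our occupation bound is an analogue for diffusions of the entrywise perturbation bound for finite Markov chains [9], with volume in place of the number of states. Its proof follows Talenti's level-set method [10].

## 2 The Template and Its Instances

Following [1], a *Langevin–Robbins–Monro* scheme is a recursion
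$$x_{k+1}=x_k-\gamma_{k+1}\{\nabla f(x_k)+U_{k+1}+b_{k+1}\}+\sqrt{2\gamma_{k+1}}\,\xi_{k+1}. \tag{LRM}$$
Put $\tau_k=\gamma_1+\dots+\gamma_k$. We take $\sqrt{\gamma_{k+1}}\,\xi_{k+1}=B_{\tau_{k+1}}-B_{\tau_k}$ for an $(\mathcal F_t)$-Brownian motion $B$. The iterate $x_k$, noise $U_k$ and bias $b_k$ are $\mathcal F_{\tau_k}$-measurable. In particular, $b_{k+1}$ may depend on $\xi_{k+1}$.

**Example 1.** Stochastic gradient Langevin dynamics has $b_k=0$. The unadjusted Langevin algorithm has $U_k=b_k=0$.

**Example 2.** The randomized midpoint, stochastic Runge–Kutta and proximal schemes listed in [1] evaluate gradients at a random distance of order $\gamma_{k+1}|\nabla f(x_k)|+\sqrt{\gamma_{k+1}}$ from $x_k$. Their bias has at most this order, which is the case $\nu=\frac12$ below.

## 3 Technique Overview: Energy versus Volume

This section is heuristic. View the scheme as (LD) with a drift error of size $\varepsilon=t^{-\alpha}$ at time $t$, where $\alpha=\nu a/(1-a)$. To reach radius $R$, the error must overcome a height $R^q$. It faces two constraints.

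**§ Energy.** By Girsanov's theorem, the error can pay for a height of about $\varepsilon^2t$. Escape therefore requires $\varepsilon^2t\gtrsim R^q$.

**§ Volume.** The error gains $\varepsilon$ per unit length travelled, and a valley of unit width in the ball has length at most about $R^d$. Escape therefore requires $\varepsilon R^d\gtrsim R^q$.

The first constraint rules out early times and the second rules out late times. Together they rule out all times when
$$\alpha>\frac{d-q}{2d-q},$$
which is the condition $a>a_*$.

## 4 The Dynamics of Perturbed Langevin Diffusions

Write $G=1+|\nabla f|$, $\mathcal L=\Delta-\nabla f\cdot\nabla$ and $\mathbb B_R=\{|x|<R\}$. Positive constants $c,C$ may change from line to line.

### 4.1 Technical Assumptions

**Assumption 1.** We have $d\ge2$ and $0<q\le2$. The gradient $\nabla f$ is $L$-Lipschitz, and $c|x|^q-C\le f(x)\le C(1+|x|^q)$.

**Assumption 2.** $\gamma_k=\gamma_1k^{-a}$ with $\gamma_1>0$ and $0<a<1$.

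**Assumption 3.** $\mathbb E[U_{k+1}\mid\mathcal F_{\tau_k}]=0$, and for some $\nu\in(0,\frac12]$ and random variables $\zeta_k\ge0$,
$$|b_{k+1}|\le C\gamma_{k+1}|\nabla f(x_k)|+\gamma_{k+1}^{\nu}\zeta_{k+1}.$$
For each $p<\infty$, the variables $x_0,U_k,\zeta_k$ are bounded in $L^p$ uniformly in $k$.

### 4.2 From Drift Errors to Occupation Times

Consider
$$dX_t=(-\nabla f(X_t)+\beta_t)\,dt+\sqrt2\,dB_t, \tag{2}$$
where $\beta$ is progressively measurable. Appendix B.1 puts every scheme in this form, up to a vanishing correction.

**Theorem 1.** *Under Assumption 1, let $R\ge2$, $\varepsilon\ge0$, $\lambda>0$, and let $g\ge0$ be bounded and Lipschitz. There is a function $V\ge0$ with*
$$\lambda\,\pi(V)\le\exp(C\varepsilon R^d\log R)\,\pi(g)$$
*and the following property. If $|\beta_t|\le\varepsilon G(X_t)$ for $t\ge s$, and $\sigma=\inf\{t\ge s:|X_t|\ge R\}$, then*
$$\mathbb E\Big[\int_s^\sigma e^{-\lambda(t-s)}g(X_t)\,dt\ \Big|\ \mathcal F_s\Big]\le V(X_s).$$
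*The constant $C$ depends only on $d$, $L$ and $|\nabla f(0)|$.*

The exponential factor is independent of the horizon $1/\lambda$ and of the spectral gap. The proof is in Appendix A.

## 5 Last-Iterate Convergence and Escape

### 5.1 Above the Critical Exponent

**Theorem 2.** *Under Assumptions 1–3, if $a>a_*$, then $W_p(\mathrm{law}(x_k),\pi)\to0$ for every $1\le p<\infty$.*

The proof is in Appendix B. Stability is a conclusion here, and no functional inequality is assumed.

### 5.2 Below the Critical Exponent

**Theorem 3.** *Let $d\ge2$, $0<q\le2$, $0<\nu\le\frac12$ and $0<a<a_*$. There are*

- *a smooth $f$ satisfying Assumption 1, with all derivatives of order at least two bounded, and*
- *a smooth bounded vector field $e$,*

*such that the scheme with $U_k=0$ and $b_{k+1}=-\gamma_{k+1}^\nu e(x_k)$ satisfies*
$$\mathbb P(|x_k|\to\infty)>0$$
*for every $\gamma_1>0$ and every initial point.*

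Thus $\mathbb E|x_k|^2\to\infty$, and neither the laws of the iterates nor their averages converge weakly to $\pi$. Removing the bias does not remove the obstruction.

**Proposition 1.** *If $q<d$, there are such a potential and an $a_0>0$ for which the same conclusion holds with $U_k=b_k=0$, for every $0<a<a_0$.*

Both statements are proved in Appendix C.

### 5.3 Comparison to Existing Work

| | Condition at infinity | Steps | Noise and bias | Convergence |
|---|---|---|---|---|
| [5, Theorem 3] | integrability | square-summable | no | averaged law, weak |
| [1] | (weak) dissipativity | square-summable, with a ratio condition | yes | last iterate, $W_{2-\epsilon}$ |
| This work | growth | $a>a_*$, sharp exponent | yes | last iterate, every $W_p$ |

**§ On dissipativity.** Theorems 3 and 4 of [1] give stability for all vanishing steps. Even for polynomial steps, this fails under growth alone unless $d=q=2$. We also dispense throughout with the one-sided bound $\langle x,\nabla f\rangle\ge-C(1+|x|)$ of [1], which dissipativity implies.

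**§ On steps and bias.** For $\nu=\frac12$ we have $a_*<\frac12$, so square-summability can be relaxed in each fixed dimension. However, $a_*\to\frac12$ as $d\to\infty$. For any $\nu<\frac12$ we have $a_*>\frac12$ in high dimension, so some square-summable schedules fail. Under growth alone, neither exponent $\frac12$ can therefore be lowered uniformly in the dimension, even for Gaussian tails.

## 6 Concluding Remarks

Formula (1) locates the transition between convergence and escape for the class defined by Assumptions 1–3. We have not settled the endpoint $a=a_*$, and we do not claim that $a_0$ in Proposition 1 is optimal. Our convergence theorem asks for all noise moments and a constant diffusion matrix, so it does not cover the finite-variance or mirror cases of [1].

## A Proof of Theorem 1

In Appendices A and B we assume, without loss of generality, that $f\ge0$ and $L\ge1$.

**Lemma 1.** *Let $V$ be Lipschitz and vanish outside $\mathbb B_R$. Let $A$ and $J$ be the densities of the images under $V$ of $G|\nabla V|\,d\pi$ and $|\nabla V|^2d\pi$, which exist by the coarea formula. Then $A\le\Theta J$ almost everywhere, for some $\Theta\ge0$ with $\int_{\mathbb R}\Theta\le CR^d\log R$.*

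*Proof.* **Step 1: An exponential weight.** Let $\mu$ be the probability measure proportional to $e^{-\langle w,y\rangle}dy$ on a ball of radius $\rho$, and put $K=1+2\rho|w|$. Consider a set of measure $m$, and write $\hat m=\min(m,1-m)$. Its boundary measure is at least
$$I(m)=\max\Big\{\frac{\hat m\log(1/\hat m)}{2\rho},\ \frac{ce^{-2K}}{\rho}\hat m^{1-1/d}\Big\}.$$
The first bound holds for every log-concave probability measure supported in a ball of radius $\rho$ [11, Theorem 1.1]. The second is the relative isoperimetric inequality in a ball, since $\mu$ is within a factor $e^K$ of the uniform measure. Splitting at $\hat m=e^{-2dK}$ gives $\int_0^1dm/I(m)\le C\rho\log(1+K)$.

For a Lipschitz function $W$ on the ball, let $A_\mu,J_\mu$ be the densities of the images under $W$ of $|\nabla W|d\mu$ and $|\nabla W|^2d\mu$. Put $m(s)=\mu(W\le s)$. Cauchy–Schwarz and differentiation give $A_\mu^2\le J_\mu m'$, and the coarea inequality gives $A_\mu\ge I(m)$, both almost everywhere. With $0/0=0$,
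$$\int\frac{A_\mu}{J_\mu}\,ds\le\int_{\{0<m<1\}}\frac{m'}{I(m)}\,ds\le C\rho\log(1+K). \tag{3}$$

**Step 2: Straightening the potential.** Fix $y\in\overline{\mathbb B}_R$ and let $w=\nabla f(y)$. If $|w|>1$, set $\rho=|w|/(8L)$ and
$$\Phi(x)=x+\frac{w}{|w|^2}\big(f(x)-f(y)-\langle w,x-y\rangle\big).$$
On $y+\mathbb B_{2\rho}$ we have $\|D\Phi-\mathrm{Id}\|\le\frac14$ and $f(x)=f(y)+\langle w,\Phi(x)-y\rangle$. Hence $\Phi$ maps a set $Q\supset y+\mathbb B_{\rho/2}$ onto $y+\mathbb B_\rho$, with bi-Lipschitz constant at most $2$. It sends $\pi(\cdot\mid Q)$ to a measure within a constant factor of $\mu$. If $|w|\le1$, the same conclusions hold with $\rho=1$ and $\Phi$ the identity.

In both cases $G\le C\rho$ on $Q$, and $c\le\rho\le CR$. Take $W=V\circ\Phi^{-1}$. The contribution $A_Q$ of $Q$ to $A$ is at most $C\rho\,\pi(Q)A_\mu$, while $J\ge c\,\pi(Q)J_\mu$. By (3), $A_Q\le\Theta_QJ$ with $\int\Theta_Q\le C\rho^2\log R$.

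**Step 3: Covering.** By Vitali's lemma, finitely many such cells $Q_i$ cover $\overline{\mathbb B}_R$, with the balls $y_i+\mathbb B_{\rho_i/10}$ disjoint. Since $d\ge2$, we get $\sum\rho_i^2\le C\sum\rho_i^d\le CR^d$. Take $\Theta=\sum\Theta_{Q_i}$. ∎

*Proof of Theorem 1.* Let $V$ solve
$$\lambda V-\mathcal LV=g+\varepsilon G|\nabla V|\ \text{ in }\mathbb B_R,\qquad V=0\ \text{ on }\partial\mathbb B_R. \tag{4}$$
A solution in $C^{2,1/2}(\overline{\mathbb B}_R)$ exists by the Leray–Schauder theorem [12, Chapters 6 and 11]. Indeed, when the right side is multiplied by any number in $[0,1]$, the maximum principle gives $0\le V\le\|g\|_\infty/\lambda$. The Schauder estimate $\|V\|_{C^{2,1/2}}\le C(1+\|V\|_{C^{1,1/2}})$ and interpolation then give the required a priori bound. Extend $V$ by zero.

Since $\langle\beta_t,\nabla V\rangle\le\varepsilon G|\nabla V|$, Itô's formula gives the occupation estimate.

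For the integral bound, test (4) against $\min\{1,(V-s)_+/\delta\}\,d\pi$ and let $\delta\downarrow0$. For almost every $s>0$,
$$\lambda\,\pi(V1_{V>s})+J(s)\le Y(s):=\pi(g)+\varepsilon\int_s^\infty A.$$
Lemma 1 gives $-Y'=\varepsilon A\le\varepsilon\Theta Y$. Also $Y(s)=\pi(g)$ for $s\ge\max V$. Grönwall's inequality yields $\lambda\pi(V)\le Y(0)\le\pi(g)\exp(\varepsilon\int\Theta)$. ∎

## B Proof of Theorem 2

We write $O(R^{-\infty})$ for a quantity that is $O(R^{-n})$ for every $n$. Since $a>a_*$, we can fix $\alpha$ with
$$\frac{d-q}{2d-q}<\alpha<\min\Big\{\frac12,\frac{\nu a}{1-a}\Big\}. \tag{5}$$

### B.1 Auxiliary Lemmas

The first lemma moves past errors into the future drift, in the spirit of the shifted processes of [13].

**Lemma 2.** *There are a process of the form (2), a time $t_0$, and variables $Z_k$ bounded in every $L^p$, such that for $t\ge t_0$ with $t\in[\tau_k,\tau_{k+1})$,*
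$$|X_t-x_k|+|\beta_t|\le C\big(\gamma_k|\nabla f(X_t)|+\gamma_k^\nu Z_k\big), \tag{6}$$
$$\|f(X_t)\|_{L^p}\le C_p\,t^{1/(1-a)}, \tag{7}$$
$$\mathbb P\big(\exists s\ge t:\ |\beta_s|>s^{-\alpha}G(X_s)\big)=O(t^{-\infty}). \tag{8}$$

*Proof.* Put $M_0=0$ and $M_{k+1}=(1-\gamma_{k+1})M_k+\gamma_{k+1}U_{k+1}$. For $p\ge2$, Burkholder's inequality gives $\|M_k\|_{L^p}^2\le C_pv_k$, where $v_0=0$ and $v_{k+1}=(1-\gamma_{k+1})^2v_k+\gamma_{k+1}^2$. Eventually $\gamma_k\le(1+\gamma_{k+1})\gamma_{k+1}$, so induction gives $v_k\le C\gamma_k$. Therefore
$$Z_k=1+|U_k|+\zeta_k+\gamma_k^{-1/2}\Big(|M_k|+\sup_{\tau_{k-1}\le t\le\tau_{k+1}}|B_t-B_{\tau_k}|\Big)$$
is bounded in every $L^p$.

With the convention $\gamma_0b_0=0$, define on $[\tau_k,\tau_{k+1})$
$$X_t=x_k+M_k+\gamma_kb_k-(t-\tau_k)\Big(\nabla f(x_k)+M_k+\frac{\gamma_kb_k}{\gamma_{k+1}}\Big)+\sqrt2(B_t-B_{\tau_k}).$$
By (LRM), this process is continuous. It solves (2) with
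$$\beta_t=\nabla f(X_t)-\nabla f(x_k)-M_k-\gamma_kb_k/\gamma_{k+1}.$$

For large $k$, we have $|x_k-x_{k-1}|\le C\gamma_k|\nabla f(x_{k-1})|+C\sqrt{\gamma_k}Z_k$, and so $|\nabla f(x_{k-1})|\le2|\nabla f(x_k)|+CZ_k$. It follows that $|b_k|$, $|X_t-x_k|$ and $|\beta_t|$ are at most $C(\gamma_k|\nabla f(x_k)|+\gamma_k^\nu Z_k)$. Substituting $|\nabla f(x_k)|\le|\nabla f(X_t)|+L|X_t-x_k|$ and absorbing the last term proves (6).

For large $k$, smoothness also gives
$$f(x_{k+1})-f(x_k)\le-\tfrac12\gamma_{k+1}|\nabla f(x_k)|^2+C\sqrt{\gamma_{k+1}}\,|\nabla f(x_k)|Z_{k+1}+CZ_{k+1}^2\le CZ_{k+1}^2.$$
Each iterate has finite moments, so $\|f(x_k)\|_{L^p}\le C_pk$. Since $|\nabla f|^2\le2Lf$, we have $f(X_t)\le C(f(x_k)+Z_k^2)$. Now (7) follows from $t\asymp k^{1-a}$.

Finally, choose $0<\delta<\nu a-\alpha(1-a)$. By (6), a violation in (8) during a late step $k$ forces $Z_k>k^\delta$. A union bound proves (8). ∎

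**Lemma 3.** *Let $P_w$ be the semigroup of (LD). For $w\ge1$ and measurable $v:\mathbb R^d\to[0,1]$,*
$$P_wv(x)\le Ce^{f(x)/2}\pi(v)^{1/2},\qquad\|P_w(x,\cdot)-\pi\|_{\rm TV}\le Ce^{f(x)/2}w^{-c}.$$

*Proof.* Here and below, Itô's formula for $f$ is justified by mollification, using only $\Delta f\le dL$. On $[0,1]$, the density of (LD) with respect to $W=x+\sqrt2B$ is
$$\exp\Big(\tfrac12f(x)-\tfrac12f(W_1)+\int_0^1\big(\tfrac12\Delta f-\tfrac14|\nabla f|^2\big)(W_s)\,ds\Big).$$
Cauchy–Schwarz gives $|P_1\varphi(x)|\le Ce^{f(x)/2}\|\varphi\|_{L^2(\pi)}$. This proves the first claim.

For $\rho\ge1$, the Poincaré inequality on $\mathbb B_\rho$ and Assumption 1 give the weak Poincaré inequality (compare [14])
$$\mathrm{Var}_\pi\varphi\le e^{C\rho^q}\pi(|\nabla\varphi|^2)+Ce^{-c\rho^q}\|\varphi\|_\infty^2.$$
Insert it into $\frac{d}{ds}\mathrm{Var}_\pi P_sv=-2\pi(|\nabla P_sv|^2)$, choosing $e^{C\rho^q}=\sqrt w$ for large $w$. This yields $\mathrm{Var}_\pi P_{w-1}v\le Cw^{-c}$. Apply the bound on $P_1$ to $P_{w-1}v-\pi(v)$. ∎

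### B.2 The Main Argument

By (5), there is $0<\eta<q/2$ with $(d-q+\eta)(1-2\alpha)/\alpha\le q-\eta$. For large $R$, put
$$s_R=R^{\min\{\eta,\,q(1-a)/4\}},\qquad t_R=R^{(d-q+\eta)/\alpha}.$$
Then $s_R+1\le t_R$. Let $\Lambda=CR^d\log R$ be the coefficient of $\varepsilon$ in Theorem 1 at radius $2R$. The choice of $t_R$ ensures
$$t_R^{1-2\alpha}\le R^{q-\eta},\qquad t_R^{-\alpha}\Lambda=o(R^q). \tag{9}$$

Given $R$, switch $\beta$ off permanently at its first violation of $|\beta_s|\le s^{-\alpha}G(X_s)$ after time $s_R$. By (8), this changes the path with probability $O(R^{-\infty})$. Steps 1–4 concern the modified process.

**§ Step 1: The Energy Bound.** For $t\ge s\ge s_R$, let $E_{s,t}=\int_s^tu^{-2\alpha}G(X_u)^2du$. This dominates $\int_s^t|\beta_u|^2du$. Since $s^{-\alpha}\le\frac14$, we have $-|\nabla f|^2+|\beta||\nabla f|\le1-G^2/4$. Itô's formula for the nonnegative process $u^{-2\alpha}f(X_u)$ gives
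$$E_{s,t}\le4s^{-2\alpha}f(X_s)+C\int_s^tu^{-2\alpha}du+4N_t, \tag{10}$$
where $N$ is a martingale with $N_s=0$ and $\langle N\rangle_t\le E_{s,t}/8$.

Combine (7), (9), (10) and the bound $\mathbb P(N_t>\frac12\langle N\rangle_t+y)\le e^{-y}$ with $y=R^{q/2}$. Outside an event of probability $O(R^{-\infty})$,
$$f(X_{s_R})\le R^{q/2},\qquad E_{s_R,t_R}\le E:=CR^{q-\eta}.$$

Let $\tilde X$ be obtained by also switching $\beta$ off when $\int_{s_R}^t|\beta|^2$ reaches $E$. It agrees with $X$ up to time $t_R$ outside that event. Conditionally on $\mathcal F_{s_R}$, its Girsanov density with respect to (LD) has second moment at most $e^{E/2}$. For $0\le v\le1$, Cauchy–Schwarz gives
$$\mathbb E[v(\tilde X_t)\mid\mathcal F_{s_R}]\le e^{E/4}\big(P_{t-s_R}v(X_{s_R})\big)^{1/2}.$$
By Lemma 3, uniformly in $v$ and in $s_R+1\le t\le t_R$,
$$\mathbb Ev(X_t)\le e^{o(R^q)}\pi(v)^{1/4}+O(R^{-\infty}). \tag{11}$$

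**§ Step 2: The Volume Bound.** Let $s\ge t_R$, $T\ge1$, $1\le r\le R$ and $\varepsilon=s^{-\alpha}$. We claim that there are $v_1,v_2:\mathbb R^d\to[0,1]$ with
$$\mathbb P\Big(\sup_{[s,s+T]}|X|\ge R\,\Big|\,\mathcal F_s\Big)\le v_1(X_s),\qquad\pi(v_1)\le CTe^{\varepsilon\Lambda-cR^q}, \tag{12}$$
$$\frac2T\int_{s+T/2}^{s+T}\mathbb P(|X_u|>r\mid\mathcal F_s)\,du\le v_2(X_s),\qquad\pi(v_2)\le Ce^{\varepsilon\Lambda}\big(e^{-cr^q}+Te^{-cR^q}\big). \tag{13}$$

Apply Theorem 1 on $\mathbb B_{2R}$, with $\lambda=1/T$ and $1_{|x|\ge r/2}\le g\le1_{|x|\ge r/4}$. The resulting function $V_r$ satisfies $\pi(V_r)\le CTe^{\varepsilon\Lambda-cr^q}$.

The drift is $O(R)$ on $\mathbb B_{2R}$. After reaching radius $R$, the process therefore stays in $\{R/2<|x|<2R\}$ for a fixed positive time with conditional probability at least $\frac12$. So $v_1=\min\{1,CV_R+1_{|x|\ge R}\}$ satisfies (12). Splitting according to whether radius $R$ is reached shows that $v_2=\min\{1,v_1+CV_r/T\}$ satisfies (13).

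**§ Step 3: Tails.** We claim that
$$\sup_{t_0\le t\le\exp(R^{q/2})}\mathbb P(|X_t|>R)=O(R^{-\infty}). \tag{14}$$
For $t\le s_R+1$, use (7), the growth of $f$ and Markov's inequality. For $s_R+1\le t\le t_R$, use (11) with $v=1_{|x|>R}$. For later times, take $s=t_R$ and $T=\exp(R^{q/2})$ in (12). Then $\pi(v_1)\le e^{-cR^q}$ by (9), and (11) applies to $v_1$.

**§ Step 4: From Averages to a Prescribed Time.** Fix a large $t$. Set $R=(K\log t)^{1/q}$, with $K$ so large that $te^{-cR^q}\le1/t$ in (13). For a small $\kappa>0$, set
$$r=(\kappa\log t)^{1/q},\qquad\ell=t^\alpha,\qquad m(u)=\mathbb P(|X_u|>r).$$

There is $\delta>0$ such that, for $u\in[t/4,t]$ and $w\in[\ell,4\ell]$,
$$\|\mathrm{law}(X_{u+w})-\pi\|_{\rm TV}\le m(u)+t^{-\delta}. \tag{15}$$
Indeed, on $\{|X_u|\le r\}$, (10) gives $\mathbb E[E_{u,u+w}\mid\mathcal F_u]\le Ct^{-\alpha}$. By Girsanov's theorem and Pinsker's inequality, the conditional law of $X_{u+w}$ is within $Ct^{-\alpha/2}$ of $P_w(X_u,\cdot)$. By Lemma 3, the latter is within $Ct^{C\kappa-c\alpha}$ of $\pi$. This proves (15) for small $\kappa$.

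Apply (13) with $s=t_R$ and $T=t/2$, followed by (11). Here $e^{o(R^q)}=t^{o(1)}$ and $t_R$ is polylogarithmic in $t$. We obtain a time $u_0\in[t/4,3t/4]$ with
$$m(u_0)\le t^{o(1)}(t^{-c\kappa}+t^{-1})^{1/4}+O(R^{-\infty})=O(R^{-\infty}).$$

Suppose $u_j$ has been chosen and $t-u_j>4\ell$. Apply (13) with $s=u_j+\ell$ and $T=t-u_j-2\ell$. Now $\varepsilon\Lambda\le(t/4)^{-\alpha}\Lambda\to0$, so $\pi(v_2)\le t^{-\delta}$ after decreasing $\delta$. Since $0\le v_2\le1$, (15) gives $\mathbb Ev_2(X_s)\le m(u_j)+2t^{-\delta}$. Some $u_{j+1}$ in the averaging window therefore satisfies
$$m(u_{j+1})\le m(u_j)+2t^{-\delta},\qquad\ell\le t-u_{j+1}\le\tfrac12(t-u_j).$$
After $O(\log t)$ repetitions, $t-u_j\in[\ell,4\ell]$. One more use of (15) gives
$$\|\mathrm{law}(X_t)-\pi\|_{\rm TV}=O\big((\log t)^{-\infty}\big). \tag{16}$$

**§ Step 5: Conclusion.** Undoing the modification costs $O(R^{-\infty})$, so (14) and (16) hold for the original process. Use (14) when $\log t\le R^{q/2}$, and use (16) and the tails of $\pi$ otherwise. This gives $\sup_{t\ge t_0}\mathbb P(|X_t|>R)=O(R^{-\infty})$.

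All moments of $X_t$ are thus bounded, and (16) implies convergence in every $W_p$. Finally, (6) gives $\|X_{\tau_k}-x_k\|_{L^p}\to0$. ∎

## C Proofs of Theorem 3 and Proposition 1

### C.1 A Long, Slowly Turning Curve

**Lemma 4.** *For every $\eta\in(0,1)$ there are $D\in(d-\eta,d)$, $\theta\in(0,\eta)$ and a smooth unit-speed curve $z:[1,\infty)\to\mathbb R^d$ such that:*

*(a) $|z(s)|\asymp s^{1/D}$.*

*(b) $|z^{(j)}(s)|\le C_j|z(s)|^{\theta(1-j)}$ for $j\ge1$.*

*(c) If $\rho=|z(s)-z(s')|$, then $|s-s'|\le C(1+\rho)^D$. If also $\rho\le c|z(s)|^\theta$, then $|s-s'|\le C\rho$.*

*Proof.* Let $K=[-1,1]^d$. Fix a large odd integer $m$ and put $\lambda=1/(16m)$. Divide $\frac14K$ into $m^d$ equal cubes with centers $o_i$. Call $o_i+\lambda K$ a *small cube* and $o_i+\frac\lambda2K$ its *core*.

Choose a smooth embedded arc $\Gamma_1$ from $-e_1$ to $e_1$ that agrees with the first axis outside $\frac12K$ and meets each small cube exactly in the segment $o_i+[-\lambda,\lambda]e_1$. To obtain one, traverse the rows of centers in serpentine order. Make the U-turns in $\frac14\le|x_1|\le\frac38$, and join the first and last rows to the axis in $\frac38\le|x_1|\le\frac12$.

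Let $\Gamma_0=[-e_1,e_1]$. Define $\Gamma_{j+1}$ by replacing each of these segments of $\Gamma_1$ with $o_i+\lambda\Gamma_j$. Each $\Gamma_j$ is smooth, and the $n$-th derivative of its arclength parametrization is at most $C_n\lambda^{j(1-n)}$. The lengths obey $\ell_{j+1}=m^d\lambda\,\ell_j+C$. Hence
$$\ell_j\asymp\lambda^{-j(D_0-1)},\qquad D_0=\frac{d\log m}{\log(16m)}.$$

Two points of $\Gamma_j$ at distance $\rho$ are joined by a subarc of length at most
$$C\rho\max\{1,\rho/\lambda^j\}^{D_0-1}. \tag{17}$$
To see this, take the smallest nested copy $\lambda^i\Gamma_{j-i}$ containing both points. If $i=j$, the subarc is straight. If $\rho\ge c\lambda^i$, the bound $\lambda^i\ell_{j-i}$ gives (17). Otherwise neither point lies in a core of that copy, because they do not share a small cube. Both then lie on the copy of $\Gamma_1$, which joins them by an arc of length at most $C\rho$. For small $c$, this arc is too short to cross a core, so it belongs to $\Gamma_j$.

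Now concatenate the arcs $2^n(3e_1+\Gamma_{j_n})$, $n\ge0$, where $2^n\lambda^{j_n}\asymp2^{n\theta}$. The $n$-th arc has length of order $2^{nD}$, with $D=1+(1-\theta)(D_0-1)$. This gives (a) and (b), and $D$ is close to $d$ for large $m$ and small $\theta$.

Within the $n$-th arc, (17) gives (c), because $2^{n\theta}\ge c\rho^\theta$. For points on different arcs, let $n$ be the larger index. Either a straight part of the curve joins them, or $\rho\ge2^{n-2}$ and $|s-s'|\le C2^{nD}$. Both cases give (c). ∎

### C.2 The Potential

Take $D>q$ and $\theta<q/2$ in Lemma 4. Let $\delta(x)$ be the distance to the curve, and put
$$r=|x|^\theta,\qquad H(s)=s^{q/D},\qquad F(s)=\sin s+\tfrac12\sin2s.$$
The periodic term $F$ is needed only for Proposition 1.

**§ Near the curve.** Consider the tube $\{|x|>R_0,\ \delta<c_0r\}$, with $R_0$ large and $c_0$ small. By (c), all $s$ with $|x-z(s)|\le c_0r$ lie in an interval of length $O(c_0r)$. By (b), the function $s\mapsto\frac12|x-z(s)|^2$ has second derivative in $[\frac12,\frac32]$ there. So $x$ has a unique nearest point $z(S(x))$. Put
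$$u=x-z(S)=\nabla(\delta^2/2),\qquad\omega=1-\langle u,z''(S)\rangle=1+O(\delta/r).$$
The implicit function theorem, after rescaling by $r$, gives $\nabla S=z'(S)/\omega$ and
$$|\nabla^jS|+|\nabla^ju|\le C_jr^{1-j},\qquad|\nabla^j\log\omega|\le C_jr^{-j}\qquad(j\ge1).$$
Define
$$f_{\rm in}=H(S)+F(S)+\tfrac12\delta^2-\log\omega.$$
Its derivatives of order at least two are bounded. Also $f_{\rm in}\asymp|x|^q$, since $H(S)\asymp|x|^q$ and $r^2=o(|x|^q)$.

**§ Away from the curve.** Let $(\psi_Q)$ be a Whitney partition of unity on the complement of the curve [15, Chapter VI]. Its supports have bounded overlap, $\delta\asymp\operatorname{diam}Q$ on the support of $\psi_Q$, and $|\nabla^j\psi_Q|\le C_j(\operatorname{diam}Q)^{-j}$. Choose $z(s_Q)$ nearest to $Q$, and set
$$f_{\rm out}=\sum_Q\psi_Q\,\big(H(s_Q)+(\operatorname{diam}Q)^q\big).$$
Suppose $\delta(x)\ge1$, $\psi_Q(x)\ne0$, and $z(s)$ is nearest to $x$. Then (c) gives
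$$|H(s_Q)-H(s)|\le|s_Q-s|^{q/D}\le C\delta^q.$$
Since $\sum\psi_Q=1$, it follows that $|f_{\rm out}-H(s)|\le C\delta^q$ and $|\nabla^jf_{\rm out}|\le C_j\delta^{q-j}$ for $j\ge1$. For large $|x|$, each coefficient is of order $|z(s_Q)|^q+\delta^q\asymp|x|^q$. Hence $f_{\rm out}\asymp|x|^q$.

**§ Gluing.** Let $\chi$ be a smooth cutoff in $\delta^2/(c_0r)^2$, equal to one below $\frac14$ and to zero above $\frac12$. Put
$$f=\chi f_{\rm in}+(1-\chi)f_{\rm out},\qquad e=\chi\nabla S.$$
Multiply both by a radial cutoff that vanishes for $|x|\le\frac32R_0$ and equals one for $|x|\ge2R_0$.

Where $\chi$ varies, $|\nabla^j\chi|\le C_jr^{-j}$. There $f_{\rm in}-f_{\rm out}$ is $O(r^2)$, its gradient is $O(r)$, and its higher derivatives are bounded. Thus $f$ satisfies Assumption 1, and all its derivatives of order at least two are bounded.

On $\mathcal T=\{|x|>2R_0,\ \delta<c_0r/2\}$ we have $f=f_{\rm in}$ and $e=\nabla S$. The relations $u\perp z'$ and $z''\perp z'$ give $\langle u,\nabla S\rangle=0$ and $\Delta S=-\langle\nabla\log\omega,\nabla S\rangle$. Consequently, on $\mathcal T$,
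$$\mathcal L(\varphi\circ S)=\omega^{-2}\big(\varphi''-(H'+F')\varphi'\big)(S), \tag{18}$$
$$|\nabla f|\le\delta+C,\qquad\langle u,\nabla f\rangle\ge\delta^2-C,\qquad\langle u,e\rangle=0. \tag{19}$$

### C.3 Drift Along the Valley

For Theorem 3, let $\kappa=1+\nu$ and choose $D$ so close to $d$ that
$$a<\frac{D-q}{D-q+\nu(2D-q)},\quad\text{equivalently}\quad(1-\kappa a)(1-q/D)>\nu a. \tag{20}$$
For Proposition 1, let $\kappa=3$ and $\theta_1=\min\{\theta,D-q\}/D$. Choose $0<a_0<\frac15$ with $(1-3a_0)\theta_1>3a_0$. In both cases $(2\kappa-1)a<1$.

Put $\sigma_k=\sum_{j\le k}\gamma_j^\kappa\asymp k^{1-\kappa a}$ and $\varphi_0(s)=\int_0^s\exp F\asymp s$. Say that $x_k$ is *on track* if
$$x_k\in\mathcal T,\qquad\delta(x_k)\le\log k,\qquad\varphi_0(S(x_k))\ge c_1\sigma_k.$$
Let $\mathcal E_k=\{|\xi_{k+1}|\le\log k\}$ and write $\gamma=\gamma_{k+1}$. If $x_k$ is on track, then $r$ is at least a positive power of $k$. On $\mathcal E_k$ the next step has length $O(\sqrt\gamma\log k)$, so for large $k$ it stays within $\mathcal T$.

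**Lemma 5.** *There are $c_1>0$ and smooth periodic functions $\varphi_1,\varphi_2$ such that $\varphi^\gamma=\varphi_0+\gamma\varphi_1+\gamma^2\varphi_2$ satisfies*
$$\mathbb E\big[\varphi^\gamma(S(x_{k+1}))-\varphi^\gamma(S(x_k));\,\mathcal E_k\mid x_k\big]\ge2c_1\gamma^\kappa$$
*whenever $k$ is large and $x_k$ is on track.*

*Proof in the setting of Theorem 3.* Take $\varphi_1=\varphi_2=0$ and expand $\varphi_0\circ S$ to fourth order. Odd moments of $\xi_{k+1}$ vanish on $\mathcal E_k$, and the truncation changes even moments by $O(k^{-\infty})$. By (18), the expectation equals
$$\gamma\,\omega^{-2}\exp(F(S))\big(\gamma^\nu-H'(S)\big)+O(\gamma^2\log^4k).$$
By (20), $H'(S)\le C\sigma_k^{q/D-1}=o(\gamma^\nu)$. Since $\omega\to1$, the choice $c_1=\frac14\min\exp F$ works. ∎

*Proof in the setting of Proposition 1.* Here the discretization itself produces a ratchet current, in the sense of [16]. The estimates in C.2 show that, on $\mathcal E_k$,
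$$S(x_{k+1})=S(x_k)-\gamma F'(S(x_k))+\sqrt{2\gamma}\,\tilde\xi+O\big((r^{-1}+H')\log^2k\big),$$
where $\tilde\xi=\langle z'(S(x_k)),\xi_{k+1}\rangle$ is standard normal. The error is $O(\sigma_k^{-\theta_1}\log^2k)=o(\gamma^3)$.

Write $h=F'$. If $\varphi$ has a smooth periodic derivative, Taylor's formula gives
$$\mathbb E\varphi(s-\gamma h+\sqrt{2\gamma}\,\tilde\xi)=\varphi+\sum_{j=1}^3\gamma^jA_j\varphi+O(\gamma^4),\qquad A_j=\frac1{j!}\sum_{i=0}^j\binom ji(-h)^i\partial^{2j-i}.$$
Let $\langle\cdot\rangle$ denote the average over a period. Since $A_1\varphi=e^F(e^{-F}\varphi')'$, the equation $A_1\varphi=\psi$ has a periodic solution whenever $\psi$ is periodic and $\langle e^{-F}\psi\rangle=0$.

We have $A_1\varphi_0=0$ and $e^{-F}A_2\varphi_0=\frac12(h''+hh')$. Hence some periodic $\varphi_1$ solves $A_1\varphi_1=-A_2\varphi_0$, and
$$w:=e^{-F}\varphi_1'=\text{const}-\tfrac12h'-\tfrac14h^2.$$
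Integration by parts gives
$$\langle e^{-F}A_2\varphi_1\rangle=\tfrac12\langle w(hh'-h'')\rangle=-\tfrac12\langle hh'^2\rangle,$$
$$\langle e^{-F}A_3\varphi_0\rangle=-\tfrac13\langle h''(h'+h^2)\rangle=\tfrac23\langle hh'^2\rangle.$$
For $h=\cos s+\cos2s$ we have $\langle hh'^2\rangle=\frac34$, so these two averages sum to $\frac18$. Some periodic $\varphi_2$ therefore solves
$$A_1\varphi_2+A_2\varphi_1+A_3\varphi_0=c_*:=\frac1{8\langle e^{-F}\rangle}.$$
The functions $\varphi^\gamma$ are uniformly Lipschitz, so truncating to $\mathcal E_k$ costs $O(k^{-\infty})$. The expectation in the lemma is thus $c_*\gamma^3+o(\gamma^3)$, and $c_1=c_*/4$ works. ∎

### C.4 Concluding the Proofs

Fix a large $n$, and condition on a value $x_n\in\mathcal T$ with $\delta(x_n)<1$ and $\varphi_0(S(x_n))>2c_1\sigma_n+1$. These values form a nonempty open set. It has positive probability, because $x_n$ has a positive density.

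Let $\mathcal A_k$ be the event that $x_j$ is on track and $\mathcal E_j$ holds for all $n\le j<k$. On this event $x_k\in\mathcal T$.

**§ Confinement.** Put $Y_k=\delta(x_k)^2/2$. On $\mathcal A_{k+1}$, Taylor's formula and (19) give
$$Y_{k+1}\le(1-\gamma)Y_k+\sqrt{2\gamma}\,\langle u,\xi_{k+1}\rangle+C\gamma(1+|\xi_{k+1}|^2).$$
Let $m_k=\mathbb E[\exp(Y_k/8);\mathcal A_k]$. Gaussian integration, using $|u|^2=2Y_k$, and Jensen's inequality give $m_{k+1}\le\exp(C\gamma)\,m_k^{1-\gamma/2}$. So $m_k\le C$ uniformly in $n$ and $k$, and
$$\mathbb P(\mathcal A_k,\ \delta(x_k)>\log k)\le C\exp(-\tfrac1{16}\log^2k). \tag{21}$$

**§ Progress.** The increments
$$1_{\mathcal A_{j+1}}\big(\varphi^{\gamma_{j+1}}(S(x_{j+1}))-\varphi^{\gamma_{j+1}}(S(x_j))\big)$$
are bounded by $C\sqrt{\gamma_{j+1}}\log j$. Let $N_k$ be their sum over $n\le j<k$, after subtracting conditional means. Changing the superscripts, and replacing $\varphi^\gamma$ by $\varphi_0$ at both ends, costs at most $C\gamma_n\le1$ in total.

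By Lemma 5, $\varphi_0(S(x_k))\ge2c_1\sigma_k+N_k$ on $\mathcal A_k$. Since $\sigma_k^2/\tau_k\asymp k^{1-(2\kappa-1)a}$, Azuma's inequality gives
$$\mathbb P\big(\mathcal A_k,\ \varphi_0(S(x_k))<c_1\sigma_k\big)\le\exp\Big(-\frac{c\,k^{1-(2\kappa-1)a}}{\log^2k}\Big). \tag{22}$$

The bounds (21) and (22), and the probabilities $\mathbb P(\mathcal E_k^c)$, are summable, with constants independent of $n$. For large $n$ their sum over $k\ge n$ is less than $\frac12$. With conditional probability at least $\frac12$, the iterates therefore stay on track forever. On that event $S(x_k)\to\infty$, and Lemma 4(a) gives $|x_k|\to\infty$. This proves Theorem 3 and Proposition 1. ∎
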